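# Two finite-size scales for the appearance of TAP solutions in the Sherrington-Kirkpatrick spin glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse temperature $\beta_*$ at which the Thouless-Anderson-Palmer equations of a finite Sherrington-Kirkpatrick sample first have a nonzero solution. We work in zero field, with GOE couplings and the standard Onsager term. We prove that large samples split into two classes. In about 17% of them, $N^{1/3}(1-\beta_*)$ is asymptotically the square root of a Tracy-Widom variable conditioned to be positive. In the other 83%, the paramagnetic solution remains the only one far beyond the critical window, and $\beta_*-1=N^{-1/6+o(1)}$ in probability.

## I. Introduction

A finite disordered system has no sharp transition, and the pseudo-critical temperature assigned to it depends on both the sample and the definition. For the Sherrington-Kirkpatrick (SK) model [1], Castellana and Zarinelli [2] proposed a definition based on the free energy of Thouless, Anderson and Palmer (TAP) [3,4]. They took the temperature at which the paramagnetic solution is least stable, and predicted Tracy-Widom fluctuations of order $N^{-2/3}$. Their definition keeps the samples in which this solution is always stable. It discards those in which an instability produces other minima.

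This division suggests a question. In the TAP description, the glass phase is characterized by nonzero solutions. *At what temperature does the first one appear, in particular when the paramagnetic solution never becomes unstable?*

Other aspects of the transition are better understood. Billoire et al. [5] disputed the physical meaning of the exponent $2/3$, and found fluctuations of order $N^{-1/3}$ numerically for definitions based on the overlap. Du and Huang [6] obtained the critical overlap distribution on this scale. Brennecke et al. [7] proved the TAP formula for the susceptibility matrix at fixed high temperature.

As for TAP solutions, Bray and Moore [8] predicted a mean number growing like $\exp[cN(T_c-T)^6]$, which points to the scale $N^{-1/6}$. Solutions are hard to find numerically near $T_c$ [9]. Fan, Mei and Montanari [10] proved an upper bound on their mean number at fixed temperature. That bound excludes small magnetizations and is accurate only to a factor $e^{o(N)}$. We know of no earlier result locating the first solution of a given sample.

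Here we answer the question in zero field, for GOE couplings and the standard Onsager term. In the samples discarded in Ref. [2], the first solution appears at a distance of order $N^{-1/3}$ above $T_c$, with an explicit limit law. In the samples kept there, it appears at a distance $N^{-1/6+o(1)}$ below $T_c$. Both statements hold with probability tending to one.

## II. The model

Let $W$ be an $N\times N$ GOE matrix: it is symmetric, and its entries $W_{ij}$, $i\le j$, are independent centered Gaussians of variance $(1+\delta_{ij})/N$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$. The SK Hamiltonian is $-\frac12\sigma^TW\sigma$ with $\sigma_i=\pm1$, and $T_c=1$. The TAP equations are

$$m_i=\tanh\big[\beta(Wm)_i-\beta^2(1-q)m_i\big],\qquad q=|m|^2/N. \tag{1}$$

As in Ref. [10], we keep the diagonal of $W$ and replace the squared couplings in the Onsager term by their mean. We define

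$$\beta_*=\inf\{\beta>0:\text{ Eq. (1) has a solution }m\neq0\}. \tag{2}$$

The paramagnetic Hessian is $1+\beta^2-\beta W$. It is positive at every temperature exactly when $\lambda_1<2$.

We write $\langle\cdot\rangle$ for the average over sites, and apply functions to vectors coordinatewise. For $m\ne0$, set $x=m/\sqrt q$, $y=\beta(1-q)$ and $\varphi(z)=q^{-1/2}\tanh(\beta\sqrt q\,z)$. Equation (1) becomes

$$Wx=z+yx,\qquad x=\varphi(z),\qquad \langle x^2\rangle=1. \tag{3}$$

The slopes $d=\varphi'(z)=\beta(1-qx^2)$ have average $y$. If $\varphi$ were linear with this slope, Eq. (3) would say that $y+1/y\ge2$ is an eigenvalue of $W$. Our task is to find how long this remains approximately true.

Let $\hat x=x/\sqrt N$, let $P$ project onto $x^\perp$, and let $M^\perp$ be the compression of a matrix $M$ to $x^\perp$. We use the notation

$$\begin{gathered}\epsilon=1-y^2,\qquad V=\langle d^2\rangle-y^2,\qquad \theta=\tfrac12(\langle xz\rangle-y),\\ w=Pz/\sqrt N,\qquad D=\operatorname{diag}(d),\qquad H=y+D^{-1}-W.\end{gathered}$$

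At a solution,

$$\hat x^TW\hat x=2y+2\theta,\qquad PW\hat x=w. \tag{4}$$

We need three facts about the GOE.

**(R1)** By Gaussian concentration, $\|W\|\le2+N^{-1/10}$ except with probability $e^{-\sqrt N}$.

**(R2)** The pair $N^{2/3}(\lambda_1-2,\lambda_2-2)$ converges in law to a pair of almost surely distinct variables. The first has the continuous Tracy-Widom distribution function $F_1$ [11,12], with $F_1(0)\approx0.83$.

**(R3)** Fix $a,K>0$, and let $v$ be a deterministic unit vector. Except with probability $N^{-K}$, every eigenvalue is within $N^{-2/3+a}$ of its semicircle quantile, and
$$v^T(2+iN^{-2/3}-W)^{-1}v=1+O(N^{-1/3+a}).$$
This follows from rigidity and the local law [13], together with rotation invariance. It also holds for $W^\perp$ at fixed $x$.

Throughout, $N$ is large, $c,C$ are positive constants, and "with high probability" means with probability tending to one.

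Section III ties every solution to an eigenvalue of $W$ below the scale $N^{-1/6}$. Section IV constructs solutions just beyond this scale. Section V deduces the behavior of $\beta_*$, and Section VI discusses it. Three technical estimates are proved in the Appendices.

## III. Finite-size analysis of the TAP equations below the scale $N^{-1/6}$

**Proposition 1.** *Fix $0<\delta<1/12$. With high probability, for all $\beta\le1+N^{-1/6-\delta}$ at once, every nonzero solution of Eq. (1) satisfies*
$$\operatorname{dist}(y+1/y,\operatorname{spec}W)\le N^{-2/3-\delta/2}.$$

**Counting solutions.** We use a Kac-Rice bound in the spirit of Ref. [10], with only polynomial losses. It applies to Eq. (3) for any $y\in[0,2]$ and any site-dependent functions with $0<\varphi_i'\le2$ and $|\varphi_i''|\le8$. Define

$$\Gamma(z)=\inf\Big\{\langle\log(1+ud)\rangle-uy+\tfrac12u^2:\ u\ge0,\ \Big\langle\frac{d^2}{(1+ud)^2}\Big\rangle\le1\Big\}.$$

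In particular, $\Gamma\le0$ under Plefka's condition $\langle d^2\rangle\le1$.

For $k=1,2$ and $Z=(z^1,\dots,z^k)$, put $X=\varphi(Z)$, $Q=X^TX/N$ and
$$\Theta=\tfrac12\big[Q^{-1/2}\operatorname{Sym}(X^TZ/N)\,Q^{-1/2}-y\big].$$
Let $\gamma_Q$ be the density of $N$ independent centered Gaussian rows with covariance $Q$. Here $P$ projects onto the orthogonal complement of the columns of $X$.

Fix $A\ge10$ and $\eta=N^{-A}$. We call $Z$ a *near-solution* if each column solves Eq. (3) up to errors $\eta^3$.

**Lemma 1.** *Let $\mathcal S$ be a set on which $\det Q\ge\eta^{1/10}$. For $k=1$ it may be random, provided that the event $Z\in\mathcal S$ depends only on $PWP$. Let $\mathcal N$ be the largest number of $\eta$-separated near-solutions whose $\eta$-neighborhoods lie in $\mathcal S$. Then*

$$\mathbb E[\mathcal N;\|W\|\le3]\le N^{C}\int\gamma_Q(Z)\,e^{N\operatorname{tr}\Theta^2+N\sum_a\Gamma(z^a)}\,\mathbb P(Z\in\mathcal S)^{1/2}\,dZ. \tag{5}$$

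The proof is in Appendix A.

We apply the lemma to all values of the parameters at once, as follows. An exact solution, even for a matrix within $\eta^4$ of $W$, is a near-solution for $W$ after its parameters are rounded to a grid of mesh $\eta^4$. We sum over this grid, and cut the integral into slices on which $Q$ and $\Theta$ are constant up to $\eta$. This costs a factor $N^C$.

The set $\mathcal S$ is defined by the relations that the exact solution is known to obey, each relaxed by $N^{-A/2}$. The quantities involved have polynomial Lipschitz constants independent of $A$. For large $A$, therefore, $\mathcal S$ contains the required neighborhoods, and the relaxation changes all exponents by $o(1)$. We do not display it.

For $k=1$ and $\theta\sup\varphi'\le1-c$, we change variables on each slice to $g=z-\theta\varphi(z)$. This shift already appears in the calculation of Bray and Moore [8]. Since $|g|^2=|z|^2-N(3\theta^2+2y\theta)$, the slice contributes

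$$\mathbb E_g\big[e^{N(\Psi+\Gamma)}\,\mathbb P(z\in\mathcal S)^{1/2};\text{ slice}\big],\qquad \Psi=-\tfrac12\theta^2-y\theta-\langle\log(1-\theta d)\rangle, \tag{6}$$

where $g$ is a standard Gaussian vector.

**Solutions with $y$ away from one.** Assume $\beta\le1+o(1)$ and work on the event (R1). Jensen's inequality gives $\langle xz\rangle\ge\operatorname{artanh}(\sqrt q)/(\beta\sqrt q)\ge1/\beta$. Together with Eq. (4), this yields

$$y\ge c,\qquad \tfrac12(1/\beta-y)\le\theta\le1-y+o(1).$$

Fix a small $b>0$. If $y\le1-b$, then $\theta\ge b/3$. Moreover $\langle d^j\rangle\le\beta^{j-1}y$, so that $\Gamma\le0$ and

$$\Psi\le-\frac{\theta^2}2+(1-\theta)\sum_{j\ge2}\frac{\theta^j}j+o(1)\le-\frac{\theta^3}6+o(1).$$

Such solutions therefore occur with probability at most $e^{-cN}$.

**Solutions with $y$ close to one.** If $y>1-b$, then $q,\epsilon,\theta,V$ are all $O(b)$. The constants in the expansions below do not depend on $b$.

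Write $x=\phi(g)$, so that $\phi'=d/(1-\theta d)$. Set $\alpha=\mathbb E\phi'(g_1)$ and $r(g)=\phi(g)-\alpha g$. Then $\mathbb Er'=\mathbb E[gr]=0$ and $|r'|\le C\min\{q(1+g^2),1\}$.

Each of the functions $r',gr,r^2,r'^2$ is bounded in modulus by $C\min\{q(1+g^4),1+g^2\}$. Its centered moment generating function is thus at most $e^{Cq^2s^2}$ for $|s|\le c$. Let $\xi$ be the largest deviation of these four site averages from their expectations. Then

$$\mathbb P(\xi\ge s)\le8e^{-cNI(s)},\qquad I(s)=\min\{s^2/q^2,s\}, \tag{7}$$

and $\langle r^2\rangle+V\le C(q^2+\xi)$.

Averaging $\phi'$ over sites gives $1/\alpha=1/y-\theta+O(\xi+|\theta|V)$. On the slice we also have
$$y+\theta=\langle gx\rangle=(1-\langle rx\rangle)/\alpha,\qquad \langle rx\rangle=\langle r^2\rangle+O(\xi).$$
Hence

$$2\theta=1/y-y-\langle r^2\rangle/\alpha+O(\xi+|\theta|V). \tag{8}$$

Since $Pz=-Pr/\alpha$, we have $|w|^2=(\langle r^2\rangle-\langle rx\rangle^2)/\alpha^2$. For $\xi\le1$ it follows that

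$$2y+2\theta+|w|^2=y+1/y+O(\xi+q^2|\epsilon|+q^4). \tag{9}$$

We now bound the exponent in Eq. (6). Taylor expansion gives
$$\Psi=-\tfrac12(\epsilon-V)\theta^2+\tfrac13\theta^3+O(b|\theta|^3).$$
In $\Gamma$ we take $u=\max(-\epsilon,0)+V$. This is admissible because $d/(1+ud)$ is concave and 1-Lipschitz in $d$, so its mean square is at most $y^2/(1+uy)^2+V\le y^2-u+V\le1$. By Jensen's inequality,
$$\Gamma\le\tfrac12\epsilon u^2+\tfrac13(uy)^3.$$

At $\theta=\epsilon/2$ and $V=0$, the cubic terms of these two expressions sum to $-|\epsilon|^3/12$, for either sign of $\epsilon$. By Eq. (8), the discrepancy $\Delta=|2\theta-\epsilon|+V$ is at most $C\min\{b,\epsilon^2+q^2+\xi\}$. Young's inequality and the bound $\min(b,\xi)^3\le bI(\xi)$ give, for small $b$,

$$\Psi+\Gamma\le-|\epsilon|^3/20+C\Delta^3\le-|\epsilon|^3/30+Cq^6+CbI(\xi).$$

By Eq. (7), $\mathbb Ee^{2CbNI(\xi)}$ is bounded. Let $\mathcal B$ be a condition on the parameters, $g$ and $W^\perp$. By the Cauchy-Schwarz inequality, the probability that (R1) holds and some solution with $y>1-b$ satisfies $\mathcal B$ is at most

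$$N^C\sup_{\beta,q,\theta}\ e^{-N|\epsilon|^3/30+CNq^6}\ \mathbb P(\mathcal B\cap\text{slice})^{1/2}. \tag{10}$$

In the last probability, $g$ and $W$ are independent.

**Proof of Proposition 1.** Put $s=q^6+N^{-1}\log N$. By Eqs. (7) and (10), with high probability every solution has
$$|\epsilon|\le Cq^2+C(N^{-1}\log N)^{1/3},\qquad \xi\le C(q\sqrt s+s).$$
Since $\beta q=(\beta-1)+(1-y)$ and $q=O(b)$, we conclude that

$$q\le CN^{-1/6-\delta},\qquad|\epsilon|\le C(N^{-1}\log N)^{1/3},\qquad \xi\le N^{-2/3-\delta}\log N.$$

In particular, $|w|^2\le CN^{-1/3-2\delta}$.

Let $R=(2+iN^{-2/3}-W^\perp)^{-1}$. We apply Eq. (10) again, using (R3) with $a=\delta/2$ and $K$ large. With high probability every solution has
$$w^TRw=|w|^2+O(N^{-2/3-3\delta/2}),$$
and so $|Rw|^2=N^{2/3}|\operatorname{Im}w^TRw|\le CN^{-3\delta/2}$.

Set $\mu=y+1/y=2+O(\epsilon^2)$. By Eq. (4),

$$(W-\mu)(\hat x+Rw)=(2y+2\theta+w^TRw-\mu)\,\hat x+(2+iN^{-2/3}-\mu)\,Rw.$$

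By Eq. (9), the right side has norm $O(N^{-2/3-3\delta/4}\log N)$. Since $|\hat x+Rw|\ge1$, the proposition follows. ∎

## IV. Finite-size analysis of the TAP equations just beyond the scale $N^{-1/6}$

When $q\gg N^{-1/6}$, the error in Eq. (9) exceeds the eigenvalue spacing. We now show that solutions then appear whatever the sign of $\lambda_1-2$. We fix $q$ and treat $\beta$ as an unknown.

**Proposition 2.** *Let $\delta>0$ be sufficiently small and $q=N^{-1/6+\delta}$. With high probability, at least $\exp(cNq^6)$ pairs $(m,\beta)$ solve Eq. (1) with $|m|^2=Nq$, $\beta=1+q+O(q^2)$ and $\beta^2\langle(1-m^2)^2\rangle<1$.*

The proof starts with a second moment, as in the work of Subag [14] and of Belius and Schmidt [15] on spherical models. This gives solutions with probability $N^{-C}$. We then carry them continuously to typical samples.

Put $t=N^\delta$ and $\omega=2q^2/3$, so that $N\omega^3=8t^6/27$. The symbol $\tilde O$ hides a factor $t^C$ with $C$ independent of $\delta$. We parametrize $\beta$ by
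$$\epsilon=(p+1)\omega,\qquad p\in[5/2,3].$$
Thus $\beta=1+q+O(q^2)$.

**Regular solutions.** We call a point $(x,\beta)$ with $\langle x^2\rangle=1$ *regular* if $\|x\|_\infty<t^4$ and the numbers $\langle x^4\rangle$, $\langle x^6\rangle$, $2\theta/\omega$ differ from $3$, $15$, $p$ by less than $N^{-1/7}$.

We call $g$ *typical* if $\|g\|_\infty\le t^4/2$ and $\langle g^j\rangle$ is within $t^{30}N^{-1/2}$ of its expectation for $j=2,4,6$. By Hoeffding's inequality, this fails with probability at most $e^{-t^7}$. For typical $g$, expansion of $\phi$ through order $q^2$ gives $\xi=\tilde O(q^3)$.

Suppose that $g$ is typical and $g=z-\vartheta\varphi(z)$ with $\vartheta=O(q^2)$. Then $r=-\frac q3(g^3-3g)+\tilde O(q^2)$. The relations $\alpha=\beta(1-q\mathbb E\phi^2)+\vartheta+O(q^3)$ and $\mathbb E\phi^2=\alpha^2+O(q^2)$ give $\alpha=y+\vartheta+O(q^3)$. Therefore

$$x_i=g_i+\tilde O(q),\quad \langle x^2\rangle=1+2\vartheta-p\omega+\tilde O(q^3),\quad \langle xz\rangle=y+2\vartheta+\tilde O(q^3). \tag{11}$$

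A solution with typical $g$ has $\theta=O(q^2)$ by Eq. (8), and is regular by Eq. (11). By Eq. (10), all solutions are thus regular, except with probability $e^{-t^7/3}$.

Define $\kappa=1-\langle d^2\rangle$ and $\zeta=P(x/d-z)/\sqrt N$. At a solution, $\zeta=PH\hat x$. At a regular point we have $z=(x+qx^3/3)/\beta+\tilde O(q^2)$ and $V=\beta^2q^2(\langle x^4\rangle-1)$. Hence

$$\kappa=(p-2+O(N^{-1/7}))\,\omega,\qquad |w|^2=(1+o(1))\,\omega,\qquad \zeta=2w+o(q). \tag{12}$$

In particular, Plefka's condition holds. The expansion $\Psi=-\kappa\theta^2/2+\theta^3/3+\tilde O(q^7)$ gives

$$N\Psi=N\omega^3\Sigma(p)+o(1),\qquad\Sigma(p)=p^2(3-p)/12. \tag{13}$$

**Stable solutions.** Put $h=(H^\perp)^{-1}\zeta$. We call a regular point *stable* if

$$\begin{gathered}\|W^\perp\|<5/2,\qquad\|(H^\perp)^{-1}\|<N^{C_0},\qquad|h|<C_0,\\ |(W^\perp-2)h|<C_0q,\qquad|w\cdot h-2\omega|<\omega/5.\end{gathered} \tag{14}$$

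**Lemma 2.** *There are constants $C_0,c_1>0$ such that any fixed regular point is stable except with probability $e^{-c_1t^6}$. This remains true with $5/2$, $C_0$, $\omega/5$ replaced by $9/4$, $C_0/2$, $\omega/10$. Moreover,*
$$\mathbb E\big[|\det H^\perp|;\text{ stable}\big]\ge c\,e^{Ny^2/2}/\det D.$$

The proof is in Appendix B. From now on, $A$ is chosen large compared with $C_0$. The stronger bounds then fail throughout the $\eta$-neighborhood of any regular solution that is not stable.

Since $\Sigma(3)=0$, we can choose $p_1\in(5/2,3)$ such that $N\omega^3\Sigma(p)\le c_1t^6/4$ on $[p_1,3]$. Equations (6) and (13) then give the following statement.

**(G)** Except with probability $e^{-ct^6}$, all solutions with $p\in[p_1,3]$, for all symmetric matrices within $\eta^4$ of $W$, are regular and stable.

On the sphere $\langle x^2\rangle=1$, the map $F(x,\beta)=z+yx-Wx$ has differential
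$$(\dot x,\dot\beta)\mapsto H\dot x-\dot\beta\sqrt N(2\theta\hat x+w)/\beta.$$
Its determinant has modulus $\sqrt N\,|\det H^\perp|\,|2\theta-w\cdot h|/\beta$.

At a stable solution, $2\theta-w\cdot h\ge\omega/4$, and the inverse differential has norm at most $N^C$. Stable solutions are therefore $N^{-C}$-separated, and they move smoothly with $W$. The vector $\ell=\hat x-h$ satisfies $PH\ell=0$, so along this motion

$$\dot\beta=-\beta\,\frac{\ell^T\dot W\hat x}{2\theta-w\cdot h}. \tag{15}$$

**The first two moments.** Fix $p_0\in(p_1,3)$, corresponding to $\beta_0$. Let $\mathcal N_0$ count the stable regular solutions with $|\beta-\beta_0|<\eta^4$.

We use the Kac-Rice formula [16]. For a smooth Gaussian map with nondegenerate one-point laws, it gives the mean number of zeros obeying an open condition. The integrand is the density of the map at zero, times the conditional expectation of its absolute Jacobian determinant on that condition.

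Here $Wx$ has covariance $1+\hat x\hat x^T$ and is independent of $W^\perp$. The density is therefore $2^{-1/2}\gamma_1(z)e^{N\theta^2-Ny^2/2}$. Lemma 2 gives

$$\mathbb E\mathcal N_0\ge N^{-C}\inf_{|\beta-\beta_0|<\eta^4}\int_{\rm regular}\gamma_1(z)\,e^{N\theta^2}\frac{dx}{\det D}.$$

Let $|2\vartheta/\omega-p|<N^{-1/7}$. By $\theta^2\ge2\theta\vartheta-\vartheta^2$ and the calculation leading to Eq. (13), the integrand is at least
$$\gamma_1(z-\vartheta x)\,\det(D^{-1}-\vartheta)\,e^{N\omega^3\Sigma(p_0)+o(1)}.$$
The map $(x,\vartheta)\mapsto z-\vartheta x$ has Jacobian at most $2\sqrt N\det(D^{-1}-\vartheta)$. By Eq. (11) and the intermediate value theorem, its image contains every typical $g$. Averaging over $\vartheta$ and using the area formula proves the first of the bounds

$$\mathbb E\mathcal N_0\ge N^{-C}e^{N\omega^3\Sigma(p_0)},\qquad \mathbb E\mathcal N_0^2\le2\,\mathbb E\mathcal N_0+N^Ce^{2N\omega^3\Sigma(p_0)}. \tag{16}$$

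The second is proved in Appendix C. By the Paley-Zygmund inequality, $\mathbb P(\mathcal N_0\ge M)\ge N^{-C}$, where $M=\lceil e^{ct^6}\rceil$.

**Proof of Proposition 2.** Write $W=O\Lambda O^T$, with $O$ uniform in $SO(N)$. Condition the ordered eigenvalues to lie within $tN^{-2/3}$ of their quantiles. By (R3), this discards a set of probability smaller than any power of $1/N$.

The resulting law $\pi$ lives on the product of a convex set with $SO(N)$, which we give the Hilbert-Schmidt metric. The eigenvalue potential has Hessian at least $N/2$, and $SO(N)$ has Ricci curvature $(N-2)/4$. Hence $\pi$ satisfies the curvature condition $CD(N/5,\infty)$.

We use a standard consequence of this condition, which combines the density bound for optimal transport with Talagrand's inequality [17,18]. If two sets have measure at least $a$, there is a random constant-speed geodesic from the first to the second such that:

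- its position at each time $s\in[0,1]$ has law at most $\pi/a$;
- its length $L$ satisfies $\mathbb EL^2\le CN^{-1}\log(1/a)$.

For the first set we take $\{\mathcal N_0\ge M\}$. For the second we take the samples with fewer than $M$ regular solutions having $p\in[p_1,3]$. Suppose that the second set has measure at least $1/N$. Then we can take $a=N^{-C}$.

With high probability $L\le N^{-1/2}\log N$, and the event in (G) holds on a polynomially fine grid of times. On such a path, all solutions with $p\in[p_1,3]$ are regular and stable at all times.

Along the path,
$$\dot W=[S,W-2]+O\dot\Lambda O^T,$$
where $S$ is antisymmetric, $\|S\|\le L$ and $\|\dot\Lambda\|\le2tN^{-2/3}$. By Eqs. (4), (12) and (14), both $(W-2)\hat x$ and $(W-2)\ell$ have norm $O(q)$. Consequently

$$|\ell^T\dot W\hat x|\le C(qL+tN^{-2/3})\le CtN^{-2/3}\log N=o(\omega^2).$$

By Eq. (15), $\dot\beta=o(\omega)$. A solution starting at $p=p_0+o(1)$ therefore never leaves $(p_1,3)$. It remains regular and nondegenerate, so it continues to $s=1$, and distinct solutions cannot merge.

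The endpoint thus has at least $M$ regular solutions, which is a contradiction. The second set has measure less than $1/N$, and the proposition follows. ∎

## V. Finite-size fluctuations of the pseudo-critical temperature

We can now prove the main result. When $\lambda_1>2$, let $\beta_-<1$ solve $\beta_-+1/\beta_-=\lambda_1$. This is where the paramagnetic solution becomes unstable.

**Theorem.** *Consider Eq. (1) with GOE couplings, and fix $0<\delta<1/12$. With high probability, both of the following statements hold.*

*(i) If $\lambda_1\le2$, then*
$$N^{-1/6-\delta}\le\beta_*-1\le N^{-1/6+\delta}.$$

*(ii) If $\lambda_1>2$, then*
$$\beta_*=1-\sqrt{\lambda_1-2}+O(N^{-1/3-\delta/4}),$$
*and a nonzero solution exists for every $\beta\in(\beta_-,1+N^{-1/6-\delta}]$.*

*Proof.* By (R2), with high probability both $|\lambda_1-2|$ and $\lambda_1-\lambda_2$ exceed $2N^{-2/3-\delta/2}$.

In case (i), the lower bound follows from Proposition 1, since $y+1/y\ge2$. The upper bound follows from Proposition 2 with a smaller $\delta$.

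In case (ii), a solution at $\beta<1$ has $y\le\beta$. Proposition 1 then gives
$$(1-\beta)^2\le y+1/y-2\le\lambda_1-2+N^{-2/3-\delta/2},$$
which is the lower bound on $\beta_*$. The upper bound will follow from the existence statement, because $1-\beta_-=\sqrt{\beta_-(\lambda_1-2)}$.

The map $m\mapsto m-\tanh[\beta Wm-\beta^2(1-q)m]$ is a bounded perturbation of the identity, so its total Brouwer degree is $1$. Define $y_0\in(\beta_-,1)$ by
$$y_0+1/y_0=\tfrac12\big[\lambda_1+\max(2,\lambda_2)\big].$$
For $\beta_-<\beta\le y_0$, the Jacobian $1+\beta^2-\beta W$ at the origin is invertible and has exactly one negative eigenvalue. The origin has degree $-1$, so there is another zero.

For $y_0<\beta\le1+N^{-1/6-\delta}$, consider the ball $\{m:\beta(1-q)>y_0\}$. By Proposition 1, its boundary contains no zero. The degree on the ball is therefore independent of $\beta$. As $\beta\downarrow y_0$ the ball shrinks to the origin, so this degree is $-1$. There must be a zero outside the ball. ∎

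Combining the Theorem with (R2), we obtain

$$\lim_{N\to\infty}\mathbb P\big(N^{1/3}(1-\beta_*)\le s\big)=F_1(s^2),\qquad s\ge0. \tag{17}$$

Moreover, uniformly for $1\le\beta\le1+N^{-1/6-\delta}$,

$$\mathbb P\big(\text{Eq. (1) has a nonzero solution}\big)\longrightarrow1-F_1(0)\approx0.17. \tag{18}$$

## VI. Discussion and conclusions

The sign of the Tracy-Widom variable, used in Ref. [2] to select samples, determines both the side of $T_c$ on which TAP solutions first appear and the scale on which they do so. No single exponent describes the fluctuations of $\beta_*$.

Equation (18) also shows that a numerical search close to $T_c$ can fail because there is nothing to find. In about five large samples out of six, the paramagnetic solution is unique over a range much wider than the critical window.

We have not obtained a limit law for $N^{1/6}(\beta_*-1)$ in case (i). Proposition 2 counts solutions at fixed $q$, so it does not give their number at a prescribed temperature. Finally, our proofs use rotation invariance. They do not cover non-Gaussian couplings, a vanishing diagonal, or the sample-dependent Onsager term of Ref. [2].

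## Appendix A: Proof of the counting bound

Put $\nu=N^{-4}$ and $\mathcal D(z)=|\det(H+i\nu)|\det D$. We first show that

$$\mathbb E\,\mathcal D(z)^2\le N^Ce^{Ny^2+2N\Gamma(z)}. \tag{A1}$$

The duality formula for the GOE with a source [19,20] states that
$$\mathbb E\det(\operatorname{diag}(a)-W)^2=\mathbb E\prod_j(a_j+is_1)(a_j+is_2),$$
where $(s_1,s_2)$ has density proportional to $(s_1-s_2)^4e^{-N(s_1^2+s_2^2)/2}$.

Take $a_j=y+1/d_j+\tau$ with $\tau$ real. Shift both contours by $i(y-u+\tau)$, where $u$ is admissible in the definition of $\Gamma$. By the arithmetic-geometric mean inequality,
$$\prod_j|1/d_j+u+is|\le(1+s^2)^{N/2}\prod_j(1/d_j+u).$$
Since $(1+s^2)e^{-s^2}\le1$, we obtain

$$\mathbb E\det(H+\tau)^2\le N^Ce^{Ny^2+2N\Gamma}(\det D)^{-2}. \tag{A2}$$

For a polynomial $f$ of degree $N$, the Bernstein and Nikolskii inequalities bound $|f(i\nu)|^2$ by $e^2(N+1)^2$ times the average of $|f|^2$ on $[-N\nu,N\nu]$. Thus Eq. (A2) implies Eq. (A1).

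Now assume $\|W\|\le3$. The map $\mathcal T(z)=z+(y-W)\varphi(z)$ has derivative $HD=1+(y-W)D$. It follows that $(H+i\nu)D$ has an inverse of norm at most $6/\nu$.

Around a column $z_0$ of a near-solution, consider the ellipsoid
$$|(H+i\nu)D(z-z_0)|\le(1-1/N)\eta^2,$$
with the matrices evaluated at $z_0$. Its diameter is at most $12\eta^2/\nu<\eta/4$. Its volume is at least $v_N/(4\mathcal D(z_0))$, where $v_N$ is the volume of an $N$-dimensional ball of radius $\eta^2$. On the ellipsoid, Taylor's formula gives $|\mathcal T|\le\eta^2$, and $\mathcal D=(1+o(1))\mathcal D(z_0)$. Therefore

$$\mathcal N\le Cv_N^{-k}\int_{\mathcal S}\prod_{a\le k}\mathbf 1\{|\mathcal T(z^a)|\le\eta^2\}\,\mathcal D(z^a)\,dZ, \tag{A3}$$

where we may restrict to $|z^a|\le6\sqrt N$ and $Q_{aa}\le2$.

The matrix $W-PWP$ has rank at most four. When its norm is at most six, replacing $W$ by $PWP$ changes $\mathcal D$ by a factor between $N^{-C}$ and $N^C$. This event contains $\{\|W\|\le3\}$ and is independent of $PWP$. We may thus make the replacement in both Eq. (A1) and Eq. (A3).

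The indicators in Eq. (A3) depend only on $WX$, which is independent of $PWP$. By the Cauchy-Schwarz inequality, the other factors have expectation at most
$$N^Ce^{Nky^2/2+N\sum_a\Gamma(z^a)}\,\mathbb P(Z\in\mathcal S)^{1/2}.$$

It remains to bound the probability of the indicators. The matrix $PWX$ consists of $N-k$ independent Gaussian rows of covariance $Q$. Independently, $Y=Q^{-1/2}X^TWXQ^{-1/2}/N$ has density proportional to $e^{-N\operatorname{tr}Y^2/4}$.

The indicators force each column of $PWX$ to lie within $\eta^2$ of the corresponding column of $PZ$. They also force $Y=2\Theta+2y$ and the symmetry of $X^TZ$, up to errors negligible in the exponent. Their probability is thus at most
$$N^Cv_N^k\,\gamma_Q(Z)\exp\Big[\tfrac N2\operatorname{tr}(2\Theta+y)^2-\tfrac N4\operatorname{tr}(2\Theta+2y)^2\Big].$$
The last exponent equals $N\operatorname{tr}\Theta^2-Nky^2/2$. This proves Lemma 1. ∎

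## Appendix B: The Hessian at a regular point

Fix a regular point and put $n=N-1$. Then $W'=\sqrt{N/n}\,W^\perp$ is a GOE matrix of size $n$. Define the deterministic matrix $B$ by
$$\sqrt{N/n}\,H^\perp=y+B^{-1}-W'.$$
By interlacing, $\|B-1\|=\tilde O(q)$, $\det B\asymp\det D$, and
$$n^{-1}\operatorname{tr}B=y+O(1/N),\qquad n^{-1}\operatorname{tr}B^2=1-\kappa+O(1/N).$$
We work on the event (R1) for $W'$.

Let $\hat\zeta=\zeta/|\zeta|$. For $0\le\sigma\le6$, consider the system

$$(y+B^{-1}-W')v=\sigma\sqrt n\,\hat\zeta,\qquad|v|^2=n. \tag{B1}$$

In an eigenbasis of $B$, this has the form (3), with the affine map $v=B(z'+\sigma\sqrt n\hat\zeta)$ in place of $\varphi$. We apply Eq. (6), marking the variables of this system with primes. We have $\Gamma'\le0$, $-4\le\theta'\le o(1)$, and

$$\Psi'\le-\tfrac12\kappa\theta'^2+\tfrac12\max(\theta',0)^3+O(1/N).$$

Also $v=B'(g'+\sigma\sqrt n\hat\zeta)$, where $B'=B(1-\theta'B)^{-1}$. For $\theta'=o(1)$ this gives

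$$n^{-1}\mathbb E|v|^2=1-\kappa+(2+o(1))\theta'+(1+o(1))\sigma^2+O(1/N). \tag{B2}$$

There are three cases.

1. If $\theta'\ge3\kappa/4$, then by Eq. (B2) and Gaussian concentration, the constraint $|v|^2=n$ costs a factor $e^{-cN\theta'^2}$. This dominates $e^{n\Psi'}$.

2. If $\theta'\le3\kappa/4$ and $|\theta'|\ge\kappa/10$, then $n\Psi'\le-n\kappa^3/800+O(1)\le-ct^6$.

3. If $|\theta'|\le\kappa/10$, then $n\Psi'\le C$. Outside a set of Gaussian measure $e^{-t^7}$, the Lipschitz functions $|v|$, $w\cdot v/|w|$ and $|(B'-1)g'|$ are within $t^4$ of their means.

In the third case, Eq. (B2) determines $\sigma$ up to a constant factor. Moreover, $(W'-2)v=g'-v+(\theta'+y-1)v$ and $\operatorname{tr}(B'-1)^2=O(nq^2)$. Except with probability $e^{-ct^6}$, every solution or near-solution of Eq. (B1) therefore satisfies

$$\kappa/2\le\sigma^2\le2\kappa,\qquad w\cdot v=(1+o(1))\,\sigma\sqrt n\,w\cdot\hat\zeta,\qquad|(W'-2)v|\le Cq\sqrt n.$$

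An eigenvalue of $H^\perp$ of modulus below $N^{-C}$, with $C$ large, would give a near-solution with $\sigma=0$. This is excluded. Hence $h=\sqrt{N/n}\,|\zeta|\,v/(\sigma\sqrt n)$ for a solution of Eq. (B1). By Eq. (12),
$$|h|\le C,\qquad |(W^\perp-2)h|\le Cq,\qquad w\cdot h=(2+o(1))\omega.$$
This proves the stability bounds of Lemma 2.

For the determinant, let $s$ be a centered Gaussian of variance $1/n$. Wick's formula and a shift of contour give

$$\mathbb E\det(y+B^{-1}-W')=\mathbb E\det(y+B^{-1}+is)=\frac{e^{ny^2/2}}{\det B}\,\mathbb E\big[e^{-insy}\det(1+isB)\big].$$

The function $e^{-ns^2/2-insy}\det(1+isB)$ has modulus at most $e^{-n\kappa s^2/3}$. For small $s$ it equals $\exp[-n\kappa s^2/2+O(|s|+n|s|^3)]$. Since $n\kappa^3\to\infty$, dominated convergence shows that the last expectation is $(1+o(1))\kappa^{-1/2}$.

By Eq. (A2) and the Cauchy-Schwarz inequality, the unstable event contributes a negligible part of this mean. This completes the proof of Lemma 2. ∎

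## Appendix C: Computation of the second moment

Pairs of solutions that are equal up to sign contribute $2\,\mathbb E\mathcal N_0$. By the separation of stable solutions, all other pairs have overlap $\rho=Q_{12}$ with $1-|\rho|\ge N^{-C}$, where $C$ does not depend on $A$. A stable solution also forces $\|W\|\le3$. We may thus apply Lemma 1 with $k=2$ and $\beta=\beta_0$, and we have $\Gamma\le0$. We write $p$ for $p_0$.

For a pair $(a^1,a^2)$, put $a_\pm=(a^1\pm a^2)/\sqrt{2(1\pm\rho)}$. Then $\langle x_\pm^2\rangle=1$ and $\langle x_+x_-\rangle=0$. Since $\varphi$ is odd, at each site
$$x_\pm=\bar d_\pm(z)\,z_\pm,\qquad \bar d_\pm(z)=\int_0^1\varphi'\big(sz^1\mp(1-s)z^2\big)\,ds.$$
For $|z^a|\le2t^5$, both $\bar d_\pm-1$ and its gradient are $\tilde O(q)$. Hence $\Theta=\tilde O(q)$. This bound and those below are uniform in $\rho$.

Let $T$ be the diagonal part of $\Theta$ in the $\pm$ basis, with entries $T_\pm$. On each slice we change variables to $G=Z-XT$. Since $T$ commutes with $Q$, the calculation leading to Eq. (6) applies. The slice contributes
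$$\mathbb E\big[e^{N\Psi_2+2N\Theta_{+-}^2};\text{ slice}\big],$$
where $G$ has density $\gamma_Q$. Expanding the Jacobian $\prod_i\det[1-T\operatorname{diag}(d_i^1,d_i^2)]$ gives

$$\Psi_2=-\frac12\sum_{a,b=1}^2\big(1-\langle d^ad^b\rangle\big)T_{ab}^2+\frac13\operatorname{tr}T^3+\tilde O(q\|T\|^3). \tag{C1}$$

Consider four functions of a row $(g^1,g^2)$ of $G$:
$$f_\pm=\bar d_\pm(g)^2g_\pm^2,\qquad f_3=t^{-20}(g^1g^2)^2,\qquad f_4=(qt^{10})^{-1}x_+(z_--x_-).$$
We set $f_3$ and $f_4$ to zero unless $|g^1|,|g^2|\le t^5$, a condition that holds on the slice. Each function is bounded in modulus by $C(1+g_+^2+g_-^2)$.

Let $\Delta$ now denote the largest deviation of their site averages from their expectations. On the slice $\Delta\le C$, and Bernstein's inequality gives $\mathbb P(\Delta\ge s)\le8e^{-cNs^2}$ for $s\le C$. We use these functions in three ways.

First, $f_4$ is odd under exchange of the two replicas, so it has mean zero. Therefore
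$$\Theta_{+-}=\tfrac12\langle x_+(z_--x_-)\rangle=\tilde O(q\Delta).$$

Second, $f_3$ and regularity give
$$1-\langle d^ad^b\rangle=\omega(p+1-3Q_{ab}^2)+\tilde O\big(q^2(N^{-1/7}+\Delta)\big).$$

Third, let $c_j$ be the normalized Hermite coefficients of $\varphi$. They satisfy $c_1=y+O(q^3)$, $c_3^2=\omega+O(q^3)$ and $\sum_{j\ge5}jc_j^2=O(q^4)$. Thus
$$\mathbb Ef_\pm=\sum_{j\text{ odd}}c_j^2\,\frac{1\pm\rho^j}{1\pm\rho}=1-2T^0_\pm+O(q^3),\qquad T^0_\pm=\tfrac12\omega(p\pm\rho-\rho^2).$$
Since $z_\pm=g_\pm+T_\pm x_\pm$, we have $x_\pm^2=f_\pm[1+2T_\pm+\tilde O(q\|T\|)]$. The constraints $\langle x_\pm^2\rangle=1$ then force
$$\|T-T^0\|\le C\Delta+\tilde O(q^3).$$

In the original basis, $T^0$ has diagonal entries $\omega(p-\rho^2)/2$ and off-diagonal entries $\omega\rho/2$. We substitute these estimates into Eq. (C1) and use $q^4\Delta\le q^7+q\Delta^2$. This gives

$$N\Psi_2+2N\Theta_{+-}^2\le N\omega^3\Sigma_2(\rho)+o(1)+\tilde O(q)N\Delta^2,$$

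where

$$\begin{aligned}\Sigma_2(\rho)&=-\tfrac14(p-2)(p-\rho^2)^2-\tfrac14(p+1-3\rho^2)\rho^2+\tfrac1{12}(p-\rho^2)^3+\tfrac14(p-\rho^2)\rho^2\\&=2\Sigma(p)+\tfrac14(p^2-4p-1)\rho^2+\rho^4-\tfrac1{12}\rho^6.\end{aligned}$$

For $p\in[5/2,3]$, the coefficient of $\rho^2$ is at most $-1$. Hence $\Sigma_2(\rho)\le2\Sigma(p)$ on $[-1,1]$.

Finally, $\tilde O(q)=o(1)$, so $\mathbb E[e^{\tilde O(q)N\Delta^2};\Delta\le C]$ is bounded. Summing over the slices proves the second bound in Eq. (16). ∎
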